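\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\mean}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{A Discontinuous Galerkin Method for Optimal Control\\
of the Obstacle Problem on Lipschitz Domains}
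\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a priori error estimates for the symmetric interior penalty
discretization of an optimal control problem for the obstacle problem on an
arbitrary bounded Lipschitz domain in two or three dimensions. We assume
quadratic growth at the optimal control and an obstacle that is negative on the
boundary. For a $W^{2,\infty}$ obstacle the controls converge in $L^2$ with order
$h|\log h|^{1/2}$, for global as well as local matching, and the power of $h$ is
optimal. Neither reentrant corners nor an $O(h)$ error in the position of the
boundary reduce this rate. The meshes are shape regular and satisfy mild
conditions on their grading and their boundary, which are automatic for
triangulations of a polygon. No discrete maximum principle is used.
\end{abstract}

\section{Introduction}\label{sec:intro}

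The obstacle problem describes a membrane in contact with a rigid body, and it
is the basic example of an elliptic variational inequality. Steering the
membrane towards a prescribed shape leads to an optimization problem that is
neither smooth nor convex.

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain and let
$a(u,v)=(\nabla u,\nabla v)$, where $(\cdot,\cdot)$ is the $L^2$ inner product.
We study the problem
\begin{equation}\label{A}\tag{$A$}
\begin{cases}
\min\ \frac12\|u-u_d\|_{L^2(\widehat\Omega)}^2+\frac\nu2\|z\|_{L^2(\Omega)}^2,\\
\text{subject to }\ a(u,v-u)\ge(z,v-u)\quad\forall\,v\in\cK,\\
u\in\cK:=\{v\in H^1_0(\Omega):v\ge g\text{ a.e. in }\Omega\}.
\end{cases}
\end{equation}
Here $\nu>0$, $\widehat\Omega\subset\Omega$ is open and nonempty, and
$u_d\in L^2(\widehat\Omega)$. This includes global matching
($\widehat\Omega=\Omega$) and local matching
($\widehat\Omega\subset\subset\Omega$). The state is discretized by the
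piecewise linear symmetric interior penalty Galerkin (SIPG) method.

Necessary optimality conditions for \eqref{A} go back to Mignot and Puel
\cite{MP}, and sufficient conditions for quadratic growth are given in
\cite{KW,CW}. For the obstacle problem itself, energy error estimates are due to
Falk \cite{Falk} and, for discontinuous Galerkin methods, to Wang, Han and Cheng
\cite{WHC}. Estimates in $L^2$ are harder, since $H^2$ regularity does not imply
second order convergence \cite{CM}.

Meyer and Thoma \cite{MT} obtained almost first order convergence of the
controls for conforming elements. Their analysis requires a convex domain and
meshes with a discrete maximum principle, and on general convex polytopes their
$L^2$ estimate uses an obstacle that is inactive on the boundary.
Crouzeix--Raviart elements on convex polygons are treated in \cite{DGN}. The
discrete maximum principle is avoided in \cite{HKP}, for a regularized obstacle
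problem on convex polytopes with $g<0$ on $\partial\Omega$, and in \cite{MW},
for the control of a variational inequality of the second kind on
$W^{2,p}$-regular domains. The closest work to ours is that of Antil, Khandelwal
and Rakhimov \cite{AKR}, whose scheme we analyze. They give the control error
$O(h^{1/2})$ for global matching on convex domains, and $O(h^{1-\epsilon})$ for
local matching on $C^{1,1}$ domains with $g\in W^{2,\infty}$.

In \cite{MT,MW,AKR} the control error is bounded by the \emph{square root} of the
$L^2$ error in the state equation. This argument gives first order only if the
state converges with second order. Even for the Poisson problem, however, the
standard $L^2$ rate on an L-shaped domain is $h^{4/3}$, and an $O(h)$ error in
the boundary lowers it to $h$. The square roots are $h^{2/3}$ and $h^{1/2}$. We
show that the controls do not suffer this loss.

Suppose that $g<0$ on $\partial\Omega$, that the optimal control $\tilde z$ has
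quadratic growth, and that the meshes satisfy Assumption~\ref{as:mesh}. Our
contributions are the following.
\begin{itemize}
\item For $g\in W^{2,\infty}$ there are discrete local solutions $\tilde z_h$ with
\begin{equation}\label{eq:intro}
\|\tilde z-\tilde z_h\|_{L^2(\Omega)}
\le C\big(h_D|\log h_D|^{1/2}+\|T-T_h\|_{L^2\to L^2}\big)\le Ch|\log h|^{1/2}
\end{equation}
on every bounded Lipschitz domain and for every $\widehat\Omega$
(Theorem~\ref{thm:main}). Here $h_D$ is the mesh size near the contact set, and
$T$, $T_h$ are the continuous and discrete solution operators of the Poisson
problem. Thus the error caused by the boundary enters \emph{without a square
root}. For $g\in W^{2,q}$, $2\le q<\infty$, the rate is $h^{1-1/q}$.
\item No angle condition or quasi-uniformity is needed. On a polygon, every
shape-regular family of triangulations is allowed. In three dimensions we use a
weak grading condition. The boundary need only be resolved to order $h$.
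\item The power of $h$ in \eqref{eq:intro} cannot be increased for any domain and
any admissible quasi-uniform family of meshes (Proposition~\ref{prop:sharp}).
\end{itemize}
The main idea is that, near $\tilde z$, the discrete control-to-state map is a
translate of the continuous one up to terms of higher order
(Theorem~\ref{thm:shift}). The translation contains the error coming from the
boundary, and it moves the minimizer only by an amount proportional to its size.
The hypothesis $g<0$ on $\partial\Omega$ is that of \cite{MT,HKP}. It is stronger
than the hypothesis $g\le0$ of \cite{AKR}, and we do not treat obstacles that
vanish somewhere on $\partial\Omega$.

Sections~\ref{sec:prelim} and~\ref{sec:opt} collect facts on the continuous
problem, and Section~\ref{sec:disc} describes the discretization.
Section~\ref{sec:error} contains the error analysis and Section~\ref{sec:concl}
the conclusions. An estimate for the Poisson problem is proved in
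Appendix~\ref{app}.

\section{Preliminaries and regularity results}\label{sec:prelim}

Throughout the paper the obstacle, extended to $\R^d$, satisfies
\begin{equation}\label{eq:g}
g\in W^{2,q}(\R^d)\ \text{ for some }2\le q\le\infty,\qquad
g<0\ \text{ on }\partial\Omega .
\end{equation}
In particular $g$ is bounded and continuous. States and controls are extended by
zero. We write $\|\cdot\|_E$ for the norm of $L^2(E)$, $\|\cdot\|$ for that of
$L^2(\R^d)$, and $v_E$ for the mean of $v$ over $E$. The open ball of radius $R$
about $x$ is $B_R=B_R(x)$. Cutoff functions are smooth and take values in
$[0,1]$. A cutoff between concentric balls whose radii differ by $t$ has $k$-th
derivatives bounded by $Ct^{-k}$.

Let $T=(-\Delta)^{-1}:L^2(\Omega)\to H^1_0(\Omega)$, and let $S(z)$ be the
solution of the variational inequality in \eqref{A}. The following facts are
classical; see \cite[Chapter 8]{GT} and \cite[Chapters 4 and 5]{Rod}.

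\begin{theorem}[Regularity]\label{thm:reg}
The operator $T$ is bounded from $L^2(\Omega)$ into $H^2_{\rm loc}(\Omega)$ and
into the continuous functions on $\overline\Omega$ that vanish on
$\partial\Omega$. For $z\in L^2(\Omega)$ we have $S(z)=T(z+\zeta)$, where
$0\le\zeta\le|z+\Delta g|$ and $\zeta\,(S(z)-g)=0$ a.e. The map $S$ is Lipschitz
continuous from $H^{-1}(\Omega)$ to $H^1_0(\Omega)$.
\end{theorem}

We will construct functions that satisfy the complementarity conditions only up
to a tolerance. The next lemma bounds their distance to the exact solution.

\begin{lemma}\label{lem:stab}
Let $z\in L^2(\Omega)$, $0\le\bar\zeta\in L^2(\Omega)$,
$\bar u=T(z+\bar\zeta)$ and $0\le\beta\in H^1(\Omega)$. If $\bar u\ge g-\beta$ in
$\Omega$ and $\bar u\le g+\beta$ on $\{\bar\zeta>0\}$, then
$\|\bar u-S(z)\|\le C\|\beta\|_{H^1(\Omega)}$.
\end{lemma}

\begin{proof}
Let $u=S(z)=T(z+\zeta)$. The function $\xi=(\bar u-u-\beta)^+\in H^1_0(\Omega)$
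vanishes where $\bar\zeta>0$. Hence $a(\bar u-u,\xi)=(\bar\zeta-\zeta,\xi)\le0$,
and
$\|\nabla\xi\|^2=a(\bar u-u-\beta,\xi)\le\|\nabla\beta\|_\Omega\|\nabla\xi\|$.
The same bound holds for $\xi'=(u-\bar u-\beta)^+$, which vanishes where
$\zeta>0$. Now use $|\bar u-u|\le\beta+\xi+\xi'$ and Friedrichs' inequality.
\end{proof}

\section{The optimality conditions}\label{sec:opt}

The reduced objective is
$F(z)=\frac12\|S(z)-u_d\|^2_{\widehat\Omega}+\frac\nu2\|z\|^2$. We fix a local
minimizer $\tilde z$ and write
$\tilde u=S(\tilde z)=T(\tilde z+\tilde\zeta)$. As in \cite{MT,MW,AKR}, the
analysis rests on the following property.

\begin{assumption}[Quadratic growth]\label{as:growth}
There are $\kappa,\gamma>0$ such that
$F(z)\ge F(\tilde z)+\kappa\|z-\tilde z\|^2$ for all $z\in L^2(\Omega)$ with
$\|z-\tilde z\|\le\gamma$.
\end{assumption}

From the first order theory \cite{MP} we need only one well-known consequence.

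\begin{proposition}\label{prop:H1}
The control $\tilde z$ belongs to $H^1_0(\Omega)$.
\end{proposition}

\begin{proof}
For $y\in L^2(\Omega)$ and small $t>0$, Theorem~\ref{thm:reg} gives
$0\le F(\tilde z+ty)-F(\tilde z)\le Ct\|y\|_{H^{-1}}+\nu t(\tilde z,y)+O(t^2)$.
Therefore $|(\tilde z,y)|\le C\|y\|_{H^{-1}}$ for all $y\in L^2(\Omega)$.
\end{proof}

By \eqref{eq:g} and Theorem~\ref{thm:reg}, the contact set
$\mathcal C=\{x\in\overline\Omega:\tilde u(x)=g(x)\}$ is a compact subset of
$\Omega$. We fix a nonempty open set $D$ with
$\mathcal C\subset D\subset\subset\Omega$. Nothing is assumed about the shape of
$\mathcal C$ or about strict complementarity.

\section{Discretization}\label{sec:disc}

Let $\cT_h$ be a finite conforming mesh of closed simplices $K$ with diameters
$h_K$, and let $\Omega_h$ be the interior of their union. We put $h=\max_Kh_K$
and $h_D=\max\{h_K:K\cap D\ne\emptyset\}$. The patch $\omega_K$ is the union of
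the elements that meet $K$.

\begin{assumption}\label{as:mesh}
There are $c_0\ge1$ and $\alpha\in[0,1]$, independent of $h$ and with $\alpha>0$
if $d=3$, such that:
\begin{itemize}
\item[(a)] $h_K^d\le c_0|K|$ for all $K\in\cT_h$;
\item[(b)] $h_{K'}\le c_0h_K^\alpha\,(h_K+\dist(K,K'))^{1-\alpha}$ for all
$K,K'\in\cT_h$;
\item[(c)] every point of
$(\Omega\setminus\Omega_h)\cup(\Omega_h\setminus\Omega)$ lies within distance
$c_0h$ of $\partial\Omega$, and $|B_t(x)\setminus\Omega_h|\ge t^d/c_0$ for all
$x\in\partial\Omega_h$ and $t>0$.
\end{itemize}
\end{assumption}

\begin{remark}
If $\Omega_h=\Omega$ is a Lipschitz polytope, then (c) holds, and (b) with
$\alpha=0$ follows from (a). Indeed, the piecewise linear interpolant of the
local mesh size has a bounded gradient and is therefore Lipschitz on $\Omega$. So
for a polygon only shape regularity is required. The case $\alpha=1$ is
quasi-uniformity. Meshes with $h_K\simeq h\dist(K,Z)^{1-\alpha}+h^{1/\alpha}$,
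graded towards any set $Z$, satisfy (b) with that $\alpha>0$.
\end{remark}

Let $\cV_h$ be the space of functions that are affine on each element and zero
outside $\Omega_h$, and let $I_h$ be elementwise nodal interpolation. The degrees
of freedom are indexed by pairs $i=(K,x_i)$ with $x_i$ a vertex of $K$, and
$v_i=v|_K(x_i)$. On an interior face $e$ we put $\jump v=v^+n^++v^-n^-$ and
$\mean v=\frac12(v^++v^-)$. On a boundary face $\jump v=vn$ and $\mean v=v$. The
SIPG form is $\cA=\sum_K\cA_K$, where
\[
\cA_K(v,\varphi)=\int_K\nabla v\cdot\nabla\varphi
-\sum_{e\subset\partial K}c_e\int_e\Big(\nabla v|_K\cdot\jump\varphi
+\nabla\varphi|_K\cdot\jump v-\frac\eta{h_e}\jump v\cdot\jump\varphi\Big).
\]
Here $h_e$ is the diameter of $e$, and $c_e$ equals $\frac12$ on interior faces
and $1$ on boundary faces. Derivatives of piecewise smooth functions are taken
elementwise. For piecewise $H^2$ functions we set
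\[
|v|_K^2=\|\nabla v\|_K^2+h_K^2\|D^2v\|_K^2
+\sum_{e\subset\partial K}h_e^{-1}\|\jump v\|_e^2,\qquad
|v|_{h,E}^2=\sum_{K\cap E\ne\emptyset}|v|_K^2,\qquad\|v\|_h=|v|_{h,\R^d}.
\]
By the trace inequality, $|\cA_K(v,\varphi)|\le C|v|_K|\varphi|_K$. As usual, the
penalty $\eta$ is fixed and so large, in terms of $c_0$, that
$\cA_K(v,v)\ge c|v|_K^2$ for $v\in\cV_h$. From now on $h$ is sufficiently small.
The constants $c,C>0$ may depend on the data of \eqref{A} and on
$\tilde z,\kappa,\gamma,D,c_0,\alpha,\eta$, but not on $h$.

Let $\cK_h=\{v\in\cV_h:v_i\ge g(x_i)\ \forall i\}$. The discrete state
$u_h=S_h(z)\in\cK_h$ is defined by $\cA(u_h,v-u_h)\ge(z,v-u_h)$ for all
$v\in\cK_h$. Equivalently, there are numbers $\zeta_i$ with
\begin{equation}\label{eq:KKT}
\cA(u_h,\varphi)=(z,\varphi)+\sum_i\zeta_i\varphi_i\quad\forall\varphi\in\cV_h,
\qquad\zeta_i\ge0,\qquad\zeta_i\,(u_{h,i}-g(x_i))=0 .
\end{equation}
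The discrete control problem is
\begin{equation}\label{Ah}\tag{$A_h$}
\min_{z\in L^2(\Omega)}\ F_h(z):=\tfrac12\|S_h(z)-u_d\|^2_{\widehat\Omega}
+\tfrac\nu2\|z\|^2 .
\end{equation}
For $\Omega_h=\Omega$ this is the method of \cite{AKR}. The state $S_h(z)$
depends only on the $L^2(\Omega)$ projection of $z$ onto $\cV_h|_\Omega$. Hence
local solutions of \eqref{Ah} are piecewise affine.

\subsection{Auxiliary estimates}

We use the standard inverse and interpolation estimates \cite{BS},
\begin{equation}\label{eq:std}
|v|_K\le Ch_K^{-1}\|v\|_{\omega_K}\quad(v\in\cV_h),\qquad
\|\psi-I_h\psi\|_K+h_K|\psi-I_h\psi|_K\le Ch_K^2\|D^2\psi\|_{\omega_K},
\end{equation}
and the bound $\|I_h(\theta v)\|_K\le C\|\theta\|_{L^\infty(K)}\|v\|_K$ for
$v\in\cV_h$. The form is consistent: $\cA(\psi,\varphi)=(-\Delta\psi,\varphi)$ if
$\psi$ is of class $H^2$ near $\supp\varphi$ and one of the two functions has
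compact support in $\Omega_h$.

Averaging at the vertices \cite{KP} defines an operator
$E_h:\cV_h\to\cV_h\cap H^1_0(\Omega_h)$ with
\begin{equation}\label{eq:avg}
\|v-E_hv\|_K+h_K\|\nabla E_hv\|_K\le Ch_K|v|_{h,K}.
\end{equation}
It transfers the Friedrichs and Poincar\'e inequalities to $\cV_h$. First,
$\|v\|\le Ct\|v\|_h$ if $v$ is supported in a ball of radius $t$. Together with
coercivity this gives $\|S_h(z_1)-S_h(z_2)\|_h\le C\|z_1-z_2\|$. Second, let $A$
be a ball, or an annulus of fixed shape, with outer radius $t$. If the elements
meeting $A$ have diameter at most $Ct$, then
\begin{equation}\label{eq:poinc}
\|v-v_A\|_A^2\le Ct^2\sum_{\omega_K\cap A\ne\emptyset}|v|_K^2 .
\end{equation}

The following is a form of the local energy estimate of Nitsche and Schatz
\cite{NS}.

\begin{lemma}\label{lem:cacc}
Let $\theta$ be a cutoff function and
$\ell_K=\|\nabla\theta\|_{L^\infty(\omega_K)}$. For $v\in\cV_h$,
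\[
c\|I_h(\theta v)\|_h^2\le\cA(v,I_h(\theta^2v))+C\sum_K\ell_K^2\|v\|_{\omega_K}^2,
\qquad\|I_h(\theta v)\|_h\le C(1+\|\nabla\theta\|_{L^\infty})\|v\|_h .
\]
\end{lemma}

\begin{proof}
Let $\theta_K$ be the mean of $\theta$ over $K$. By \eqref{eq:std},
\[
|I_h(\theta v)-\theta_Kv|_K\le C\ell_K\|v\|_{\omega_K},\qquad
|I_h(\theta^2v)-\theta_K^2v|_K\le C\ell_K(\theta_K+h_K\ell_K)\|v\|_{\omega_K}.
\]
The second bound, Young's inequality and \eqref{eq:std} give
$\cA_K(v,I_h(\theta^2v))\ge c\theta_K^2|v|_K^2-C\ell_K^2\|v\|_{\omega_K}^2$. Both
claims follow from this and the first bound by summation.
\end{proof}

Define $T_hf\in\cV_h$ by $\cA(T_hf,\varphi)=(f,\varphi)$ for all
$\varphi\in\cV_h$, and let $\|T-T_h\|$ be the operator norm in $L^2(\Omega)$. The
next lemma is proved in Appendix~\ref{app} by the translation method of Savar\'e
\cite{Sav}.

\begin{lemma}\label{lem:poisson}
We have $\|T-T_h\|\le Ch$. Moreover, for $f\in L^2(\Omega)$ there is
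$v_h\in\cV_h\cap H^1_0(\Omega_h\cap\Omega)$ with
$\|\nabla(Tf-v_h)\|+\|T_hf-v_h\|_h\le Ch^{1/2}\|f\|$.
\end{lemma}

\section{The Error Analysis}\label{sec:error}

We first study the discrete obstacle problem locally. We then compare $S_h$ with
a translate of $S$ and deduce the estimates for the control and the state. The
rates are expressed by
\[
\delta(t)=\begin{cases}t^{1-1/q},&q<\infty,\\ t|\log t|^{1/2},&q=\infty,\end{cases}
\qquad\qquad\varepsilon_h=h_D+\|T-T_h\|\le Ch .
\]

\subsection{Local estimates for the obstacle problem}

It is convenient to make the obstacle constant outside $D$. Choose open sets with
$\mathcal C\subset D_0\subset\subset D_1\subset\subset D$ and a cutoff
$\chi\in C_c^\infty(D)$ with $\chi=1$ on $D_1$. Put
\[
\Lambda=1+\sup|g|,\qquad b=\chi\,(g+\Lambda),\qquad g^\circ=b-\Lambda .
\]
Then $g^\circ\le g$, with equality on $D_1$. Let $\|z-\tilde z\|\le\gamma$, and
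let $u_h=S_h^\circ(z)$ and $\zeta_i$ be the discrete state and multipliers for the
obstacle $g^\circ$. Lemma~\ref{lem:unif} will show that $S_h^\circ=S_h$ near
$\tilde z$. Since $I_hb$ is feasible, $\|u_h\|_h\le C$. The gap
\[
w=u_h-I_hb+\Lambda\ge0
\]
is defined on $\R^d$ and equals $\Lambda$ outside $\Omega_h$. Its seminorms are
understood as those of $w-\Lambda\in\cV_h$.

Define $\Delta_hb\in\cV_h$ by $(\Delta_hb,\varphi)=-\cA(I_hb,\varphi)$ for
$\varphi\in\cV_h$. As $b-I_hb$ has no jumps, consistency and the inverse estimate
give $\|\Delta_hb\|_K\le C\|D^2b\|_{\omega_K}$. With $f=z+\Delta_hb$ we have
\begin{equation}\label{eq:w}
\cA(w-\Lambda,\varphi)=(f,\varphi)+\sum_i\zeta_i\varphi_i
\quad\forall\varphi\in\cV_h,\qquad\zeta_iw_i=0 .
\end{equation}

Call a number $\lambda\ge0$ \emph{admissible} for a ball $B=B_R$ if
$B\subset\Omega_h$ or $\lambda=\Lambda$. In that case let
$v=(w-\lambda)1_{\Omega_h}\in\cV_h$. On elements inside $B$ we have
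$|v|_K=|w|_K$, and for test functions supported in $B$ we may replace $w-\Lambda$
by $v$ in \eqref{eq:w}. Since $\zeta_iv_i\le0$, it follows that
\begin{equation}\label{eq:sign}
\cA(v,I_h(\mu v))\le(f,I_h(\mu v))
\end{equation}
for every smooth $\mu\ge0$ such that all patches meeting $\supp\mu$ lie in $B$.
For a cutoff $\theta$ with this property, Lemma~\ref{lem:cacc} and Friedrichs'
inequality yield
\begin{equation}\label{eq:cacc}
\|I_h(\theta v)\|_h^2\le C\sum_K\ell_K^2\|v\|_{\omega_K}^2+CR^2\|f\|_B^2 .
\end{equation}

\begin{lemma}[Mean value inequality]\label{lem:mv}
Let $x\in K_0\in\cT_h$ and $R>0$, and let $\lambda$ be admissible for $B=B_R(x)$.
Then
\begin{equation}\label{eq:mv}
\big|w|_{K_0}(x)-\lambda\big|\le CX,\qquad
X:=R^{-d/2}\|w-\lambda\|_B+R^{2-d/2}\|f\|_B .
\end{equation}
If $B_{2R}\subset\Omega_h$, then also
\begin{equation}\label{eq:L1}
\|w\|_{L^\infty(B_R)}\le C\big(R^{-d}\|w\|_{L^1(B_{2R})}+R^{2-d/2}\|f\|_{B_{2R}}\big).
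\end{equation}
\end{lemma}

\begin{proof}
We use Widman's hole filling \cite{Wid} for $d=2$. For $d=3$ we use a regularized
fundamental solution as a weight, in the spirit of \cite{Wid,FR}.

\step1 Let $t_0=h_{K_0}$. By Assumption~\ref{as:mesh}(b) there is a constant
$N\ge2$ such that
\begin{equation}\label{eq:N}
t\ge t_0,\quad\omega_K\cap B_t\ne\emptyset\quad\Longrightarrow\quad
\omega_K\subset B_{Nt}.
\end{equation}
Put $r=R/N^6$, and let $L\ge2$ be a constant, which for $d=3$ is fixed in Step~3.
If $r<Lt_0$, then $K_0\cap B$ contains a homothetic copy of $K_0$ that contains
$x$ and has volume at least $cR^d$. In this case \eqref{eq:mv} is an equivalence
of norms for affine functions. So let $r\ge Lt_0$. Take a cutoff $\theta$ equal
to $1$ on $B_{N^4r}$ and supported in $B_{N^5r}$, and let $y=I_h(\theta v)$. By
\eqref{eq:cacc},
\begin{equation}\label{eq:top}
y=v\ \text{ on }B_{N^3r},\qquad|w|_{h,B_{N^3r}}\le\|y\|_h\le CR^{d/2-1}X .
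\end{equation}

\step2 Let $d=2$ and $W(t)=|w|_{h,B_t}^2$. For $t\ge t_0$ let
$A=B_{N_1t}\setminus B_{N^2t}$, with a constant $N_1>N^5$. If
$B_{N^5t}\subset\Omega_h$, put $\lambda'=w_A\ge0$. Otherwise put
$\lambda'=\Lambda$. In the second case $B_{N^5t}$ meets $\partial\Omega_h$, so
Assumption~\ref{as:mesh}(c) gives $|A\setminus\Omega_h|\ge t^2$ if $N_1$ is large,
and $w=\Lambda$ on this set. In both cases $\lambda'$ is admissible for
$B_{N^5t}$ and $\|w-\lambda'\|_A\le C\|w-w_A\|_A$.

Apply \eqref{eq:cacc} with $\lambda'$ and a cutoff equal to $1$ on $B_{N^3t}$ and
supported in $B_{N^4t}$. By \eqref{eq:N}, $\ell_K\ne0$ implies
$\omega_K\subset A$. Moreover, an element whose patch meets $A$ does not meet
$B_t$ and lies in $B_{N_2t}$, where $N_2=NN_1$. Hence \eqref{eq:poinc} gives
\[
W(t)\le C\big(W(N_2t)-W(t)\big)+Ct^2\|f\|_B^2,\qquad t_0\le t\le r/N_2 .
\]
Thus $W(t)\le\frac C{C+1}W(N_2t)+t^2\|f\|_B^2$. Iteration and \eqref{eq:top} yield
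a constant $\beta_0>0$ with $W(t)^{1/2}\le C(t/R)^{\beta_0}X$ for
$t_0\le t\le N^3r$. By \eqref{eq:poinc},
\[
\big|w|_{K_0}(x)-w_{B_{t_0}}\big|\le CW(Nt_0)^{1/2},\qquad
|w_{B_t}-w_{B_{2t}}|\le CW(2Nt)^{1/2}.
\]
We sum over $t=2^kt_0$ until the radius lies in $(r/2,r]$. The last mean differs
from $\lambda$ by at most $CX$, and \eqref{eq:mv} follows.

\step3 Let $d=3$, $s=Lt_0\le r$, $\sigma=(|\cdot-x|^2+s^2)^{1/2}$ and
$\sigma_K=\min_K\sigma$. Assumption~\ref{as:mesh}(b) gives
\begin{equation}\label{eq:hs}
h_K/\sigma_K\le CL^{-\alpha}(s/\sigma_K)^\alpha .
\end{equation}
In particular $\sigma$ is comparable to $\sigma_K$ on $\omega_K$. Let
$\mu=\theta_1\,(\sigma^{-1}-\frac14s^\alpha\sigma^{-1-\alpha})$, where the cutoff
$\theta_1$ equals $1$ on $B_r$ and is supported in $B_{Nr}$. Then
$|D^k\mu|\le C\sigma^{-1-k}$ for $k\le2$. From
$\Delta\sigma^{-m}=m(m-1)\sigma^{-m-2}-m(m+2)s^2\sigma^{-m-4}$ we obtain
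\begin{equation}\label{eq:weight}
\mu\ge\tfrac34\sigma^{-1},\qquad
-\Delta\mu\ge\tfrac\alpha4s^\alpha\sigma^{-3-\alpha}\qquad\text{on }B_r .
\end{equation}
Let $\cA_K^\mu$ be $\cA_K$ with the factor $\mu$ inserted in every integral.
Integrating $\frac12\nabla(v^2)\cdot\nabla\mu$ by parts, and using
$\jump{v^2}=2\mean v\jump v$ on interior faces, we find
\[
\cA(v,\mu v)=\sum_K\cA_K^\mu(v,v)-\frac12\int_{\Omega_h}v^2\Delta\mu
-\frac12\int_{\partial\Omega_h}v^2\partial_n\mu .
\]
Replacing $\mu$ by $\min_K\mu$ in $\cA^\mu_K$ costs at most
$Ch_K\sigma_K^{-2}|v|_K^2$. The same quantity bounds the contribution of $K$ to
the boundary integral. Furthermore,
\[
|\mu v-I_h(\mu v)|_K\le Ch_K\big(\sigma_K^{-3}\|v\|_{\omega_K}
+\sigma_K^{-2}\|\nabla v\|_{\omega_K}\big).
\]
Therefore, with constants independent of $L$,
\[
\cA(v,I_h(\mu v))\ge c\sum_K(\min_K\mu)|v|_K^2-\frac12\int v^2\Delta\mu
-C\sum_{K\subset B_{N^2r}}\frac{h_K}{\sigma_K}
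\Big(\frac{|v|_K^2}{\sigma_K}+\frac{\|v\|_K^2}{\sigma_K^3}\Big).
\]
Since $\alpha>0$, \eqref{eq:hs} and \eqref{eq:weight} allow us to fix $L$ so that
each $K\subset B_r$ contributes at least
$cs^\alpha\sigma_K^{-3-\alpha}\|v\|_K^2$ to the right side. For $K=K_0$ this is at
least $c\|v\|_{L^\infty(K_0)}^2$. All other elements have $\sigma_K\ge cR$, so by
\eqref{eq:top} they contribute at least $-CX^2$ in total. Finally, Hardy's
inequality for $E_hy$, \eqref{eq:avg} and \eqref{eq:hs} give
$\|\sigma^{-1}y\|\le C\|y\|_h$. Hence
$(f,I_h(\mu v))\le C\|f\|_B\|y\|_h\le CX^2$, and \eqref{eq:sign} proves
\eqref{eq:mv}.

\step4 For \eqref{eq:L1}, let $\rho=\dist(\cdot,\partial B_{2R})$ and
$Z=\sup_{B_{2R}}\rho^dw$. Apply \eqref{eq:mv} with $\lambda=0$ on the ball of
radius $\rho(x')/2$ about $x'\in B_{2R}$, where $w\le2^d\rho(x')^{-d}Z$. This gives
\[
Z\le C\big(Z\|w\|_{L^1(B_{2R})}\big)^{1/2}+CR^{2+d/2}\|f\|_{B_{2R}},
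\]
and Young's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:unif}
We have $\|S_h^\circ(z)-\tilde u\|_{L^\infty(\R^d)}\to0$ as
$h+\|z-\tilde z\|\to0$. If $h+\|z-\tilde z\|$ is small enough, then
$S_h(z)=S_h^\circ(z)$, and $\zeta_i=0$ unless $x_i\in D_0$.
\end{lemma}

\begin{proof}
We first show convergence in $L^2$. As $S_h^\circ$ is uniformly Lipschitz, we may
take $z=\tilde z$ for this purpose. The function $v=\tilde u-b\ge-\Lambda$ can be
approximated in $H^1_0(\Omega)$ by functions $v'\in C_c^\infty(\Omega)$ with
$v'\ge-\Lambda$. Then $\varphi=I_h(b+v')$ is feasible. Let
$y=T_h(\tilde z+\tilde\zeta)$. Since $u_h\ge I_hb-\Lambda$, and $v=-\Lambda$ where
$\tilde\zeta>0$,
\[
\cA(u_h-y,u_h-\varphi)\le(\tilde\zeta,\varphi-u_h)\le(\tilde\zeta,I_hv'-v).
\]
Lemma~\ref{lem:poisson} gives
$\limsup_{h\to0}\|y-\varphi\|_h\le\|\nabla(v-v')\|$. Hence
\[
\limsup_{h\to0}\|u_h-\varphi\|_h^2\le C\big(\|\nabla(v-v')\|^2+\|v-v'\|\big).
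\]
Letting $v'\to v$, we obtain $u_h\to\tilde u$ in $L^2$.

The function $\tilde w=\tilde u-g^\circ\ge0$ equals $\Lambda$ outside $\Omega$ and
has a modulus of continuity $\varpi$ on $\R^d$. Let $x\in\Omega_h$ and $R\le1$.
Apply \eqref{eq:mv} with $\lambda=\tilde w(x)$ if $B_R(x)\subset\Omega_h$, and with
$\lambda=\Lambda$ otherwise. In both cases
$|\tilde w-\lambda|\le\varpi(2R+c_0h)$ on $B_R(x)$, so
\[
|w(x)-\tilde w(x)|\le C\big(\varpi(2R+c_0h)+R^{-d/2}\|w-\tilde w\|+R^{1/2}\big).
\]
Outside $\Omega_h$ we have $|w-\tilde w|\le\varpi(c_0h)$. Since $I_hb\to b$
uniformly and $R$ is arbitrary, uniform convergence follows.

There is a neighborhood $U$ of $\overline\Omega$ such that $\tilde u-g\ge c>0$ on
$U\setminus D_0$. So eventually $u_{h,i}>g(x_i)\ge g^\circ(x_i)$ for
$x_i\notin D_0$, while $g=g^\circ$ on $D_0$. Thus $u_h\in\cK_h$, and
\eqref{eq:KKT} holds with $\zeta_i=0$ for $x_i\notin D_0$.
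\end{proof}

\subsection{Improved error estimates for the obstacle problem}

In this subsection $h+\|z-\tilde z\|$ is so small that Lemma~\ref{lem:unif}
applies. We use two averaging operators.

Let $\varrho=\varrho^0*\varrho^0$, where $\varrho^0\ge0$ is smooth, radial, has
integral $1$, and is positive exactly on $B_{1/3}(0)$. Then $\varrho>0$ on
$B_{2/3}(0)$. Its Fourier transform, normalized by $\hat\varrho(0)=1$, satisfies
\begin{equation}\label{eq:fourier}
0\le\hat\varrho(k)\le(1+c|k|^2)^{-1},
\end{equation}
because it is a square, decays rapidly, and has a strict nondegenerate global
maximum at $0$. We put $\varrho_R=R^{-d}\varrho(\cdot/R)$ and
$M_Rv=\varrho_R*v$.

With $\vartheta(y)=\min\{1,(2-|y|)^+\}$, let
$Q_Rv(x)=R^{-d/2}\|\vartheta((\cdot-x)/R)\,v\|$. The operator $Q_R$ is subadditive
and monotone in $|v|$, and $Q_Rv\le2^{d/2}Q_{2R}v$. Fubini's theorem and difference
quotients, placed either on $\vartheta$ or on $v$, show that
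\begin{equation}\label{eq:Q}
\|Q_Rv\|\le C\|v\|,\qquad
\|\nabla Q_Rv\|\le CR^{-1}\|v\|,\qquad
\|\nabla Q_Rv\|\le C\|v\|_{H^1(\R^d)}.
\end{equation}
We abbreviate $p=|z|+|D^2b|$. The next lemma is a local counterpart of Falk's
estimate \cite{Falk}.

\begin{lemma}\label{lem:H2}
There is a constant $L_1$ with the following property. Let $R\ge L_1h_D$,
$B_{32R}(x)\subset D$ and $Y=R^{-2}M_{32R}w(x)+Q_{32R}p(x)$. Then
\begin{align}
|\cA(u_h,\psi-I_h\psi)-(z,\psi-I_h\psi)|&\le Ch_D^2R^{d/2}Y\|D^2\psi\|
&&\forall\psi\in C_c^\infty(B_{2R}),\label{eq:res}\\
t^{1-d/2}|w|_{h,B_t}&\le C(t/R)^{1/2}R^2Y&&\forall t\in[h_D,R].\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
Put $X=R^{d/2}Y$. By \eqref{eq:L1}, and by \eqref{eq:cacc} with $\lambda=0$,
\[
R^{-2}\|w\|_{B_{8R}}+R^{-1}|w|_{h,B_{5R}}+\|f\|_{B_{8R}}\le CX .
\]
Let $\theta$ be a cutoff equal to $1$ on $B_{3R}$ and supported in $B_{4R}$, and
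let $y=I_h(\theta w)\ge0$. For $\varphi\in\cV_h$, elementwise integration by parts
gives
\[
\cA(\theta w,\varphi)-\cA(w,\theta\varphi)
=-(2\nabla\theta\cdot\nabla w+w\Delta\theta,\varphi)
+2\sum_e\int_e\mean\varphi\,\nabla\theta\cdot\jump w .
\]
This is bounded by $CX\|\varphi\|$. By \eqref{eq:std}, so are
$\cA(\theta w-y,\varphi)$ and $\cA(w,\theta\varphi-I_h(\theta\varphi))$. Hence
\eqref{eq:w} yields
\begin{equation}\label{eq:y}
\Big|\cA(y,\varphi)-\sum_i\zeta_i\theta(x_i)\varphi_i\Big|\le CX\|\varphi\| .
\end{equation}

Let $s=L_0h_D$ with $L_0\ge1$ to be fixed, and take $L_1=10L_0$. Put
$v=M_sy\in C_c^\infty(B_{5R})$ and $\xi=y-I_hv$. If $\zeta_i>0$, then
$\xi_i=-v(x_i)\le0$. So \eqref{eq:y} gives $\cA(y,\xi)\le CX\|\xi\|$. By
\eqref{eq:fourier} we have $\hat\varrho(1-\hat\varrho)\ge c|k|^2\hat\varrho^2$,
and Plancherel's theorem gives $(-\Delta v,y-v)\ge cs^2\|D^2v\|^2$. Consequently
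\begin{align*}
c\|\xi\|_h^2&\le\cA(y,\xi)+(\Delta v,y-v)+(\Delta v,v-I_hv)+\cA(v-I_hv,\xi)\\
&\le CX\|\xi\|-cs^2\|D^2v\|^2+Ch_D^2\|D^2v\|^2+Ch_D\|D^2v\|\,\|\xi\|_h .
\end{align*}
We fix $L_0$ so large that this implies
$\|\xi\|_h^2+s^2\|D^2v\|^2\le CX\|\xi\|$. Next,
\[
\xi=(1-M_s)\xi+(1-M_s)v+M_s(v-I_hv),
\]
and $\|(1-M_s)\xi\|\le Cs\|\xi\|_h$ by \eqref{eq:avg}. So
$\|\xi\|\le Cs(\|\xi\|_h+s\|D^2v\|)$, and we conclude that
\[
\|D^2v\|\le CX,\qquad\|y-v\|_h\le Ch_DX .
\]

On the patches that meet $B_{2R}$ we have
$u_h=(v+b-\Lambda)+(y-v)+(I_hb-b)$. Consistency for the first summand and
continuity of $\cA$ for the other two give \eqref{eq:res}. Finally,
$|w|_{h,B_t}\le\|\nabla v\|_{B_{2t}}+Ch_DX$, and
\[
\|\nabla v\|_{B_{2t}}\le Ct^{d/3}\|\nabla v\|_{L^6}\le Ct^{d/3}R^{1-d/3}X .
\]
Since $h_D\le t\le R$ and $1-d/6\ge1/2$, this proves \eqref{eq:decay}.
\end{proof}

We now compare averages of $w$ on dyadic scales. Fix $R_*>0$ such that
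$B_{32R_*}(x)\subset D$ for all $x\in\supp\chi$. For a constant $L\ge L_1$, to be
fixed in Lemma~\ref{lem:harnack}, choose the integer $J$ with
$\tau:=2^{-J}R_*\in[Lh_D,2Lh_D)$. For $x\in D_1$ put
\[
R_j=2^j\tau,\qquad m_j=M_{R_j}w(x),\qquad n_j=Q_{R_j}p(x),\qquad
G(x)=1+\sum_{j=0}^{J+4}n_j .
\]
Let $\Gamma$ be the fundamental solution of $-\Delta$ and $\Gamma_R=M_R\Gamma$.
Since $\varrho$ is radial, $\Gamma_R$ is nonincreasing in $R$ and equals $\Gamma$
outside $\supp\varrho_R$. Thus the function
$\psi_j=(\Gamma_{R_j}-\Gamma_{R_{j+1}})(\cdot-x)$ is nonnegative and lies in
$C_c^\infty(B_{2R_j}(x))$, and $\|D^2\psi_j\|=CR_j^{-d/2}$. From
$(u_h,-\Delta\psi_j)=\cA(u_h,\psi_j)$ and \eqref{eq:KKT} we get, for $0\le j<J$,
\begin{equation}\label{eq:dyadic}
M_{R_j}u_h(x)-M_{R_{j+1}}u_h(x)=(z,\psi_j)+\sum_i\zeta_i\psi_j(x_i)+\cR_j,
\end{equation}
where $\cR_j=\cA(u_h,\psi_j-I_h\psi_j)-(z,\psi_j-I_h\psi_j)$. By \eqref{eq:res},
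\begin{equation}\label{eq:Rj}
|\cR_j|\le Ch_D^2\big(R_j^{-2}m_{j+5}+n_{j+5}\big).
\end{equation}
Both $I_h$ and $M_R$ preserve affine functions, and $H^2$ embeds in $L^\infty$. So
the Bramble--Hilbert lemma gives
\begin{equation}\label{eq:b}
|M_{R_j}I_hb(x)-b(x)|\le CR_j^2n_{j+1},\qquad0\le j\le J .
\end{equation}
The following estimate of Harnack type replaces the discrete maximum principle.

\begin{lemma}\label{lem:harnack}
The constant $L$ can be fixed so that, for all $x\in D_1$,
\begin{equation}\label{eq:sum}
\Sigma:=\sum_{j<J}|\cR_j|\le\tfrac12m_0+Ch_D^2G(x).
\end{equation}
If moreover $|x-x_i|\le\tau$ for some $i$ with $\zeta_i>0$, then
$m_0\le Ch_D^2G(x)$.
\end{lemma}

\begin{proof}
The sum over $i$ in \eqref{eq:dyadic} is nonnegative. With \eqref{eq:b} we obtain
$m_{j+1}\le m_j+CR_j^2n_{j+5}+|\cR_j|$, and hence
\begin{equation}\label{eq:mk}
m_k\le m_0+\Sigma+C\sum_{l<k}R_l^2n_{l+5},\qquad k\le J .
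\end{equation}
For $J<k\le J+4$ we have $m_k\le C$, since $R_k\ge R_*$. Insert these bounds in
\eqref{eq:Rj} and sum over $j$. We use $h_D^2\sum_jR_j^{-2}\le2L^{-2}$ and
$\sum_{j>l-5}R_l^2R_j^{-2}\le C$. The result is
\[
\Sigma\le CL^{-2}(m_0+\Sigma)+Ch_D^2G,
\]
with $C$ independent of $L$. For large $L$ this is \eqref{eq:sum}. Then
\eqref{eq:mk} gives $m_k\le\frac32m_0+CR_k^2G$ for $k\le J$.

Now let $\zeta_i>0$ and $|x-x_i|\le\tau$, and let $\lambda$ be the mean of $w$ over
$B_{2\tau}(x)$. Since $w_i=0$, Lemma~\ref{lem:mv} on $B_\tau(x_i)$ bounds
$\lambda$. Together with \eqref{eq:poinc} this gives
\[
m_0\le|m_0-\lambda|+\lambda\le C\tau^{-d/2}\|w-\lambda\|_{B_{2\tau}}+C\tau^2G
\le C\tau^{1-d/2}|w|_{h,B_{4\tau}}+C\tau^2G .
\]
Apply \eqref{eq:decay} with $t=4\tau$ and $R=R_k$, where $2\le k\le J-5$. We get
\[
m_0\le C2^{-k/2}\big(m_{k+5}+R_k^2G\big)+C\tau^2G\le C2^{-k/2}m_0+C4^k\tau^2G .
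\]
Fix $k$ with $C2^{-k/2}\le\frac12$. This is allowed for small $h$, because
$J\to\infty$.
\end{proof}

We come to the central estimate. As in pointwise a posteriori analysis \cite{NSV},
we build from $u_h$ an approximate solution of the continuous problem and use the
stability of that problem. The additional step is to change the control, so as to
cancel near the contact set the error that originates elsewhere.

\begin{theorem}[$S_h$ is almost a translate of $S$]\label{thm:shift}
Let \eqref{eq:g} and Assumption~\ref{as:mesh} hold. There is
$\gamma_0\in(0,\gamma/2]$ such that, for all small $h$, there are
$s_h,r_h\in L^2(\Omega)$ with $\|s_h\|+\|r_h\|\le C\varepsilon_h$ and
\begin{equation}\label{eq:shift}
\|S_h(z)-S(z+s_h)-r_h\|_\Omega\le C\big(\delta(h_D)^2+\varepsilon_h\|z-\tilde z\|\big)
\end{equation}
whenever $\|z-\tilde z\|\le\gamma_0$. The functions $s_h$ and $r_h$ do not depend
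on $z$.
\end{theorem}

\begin{proof}
Define, on $\Omega$,
\[
\bar\zeta=\sum_i\zeta_i\varrho_\tau(\cdot-x_i)\ge0,\qquad
\bar v=T(z+\bar\zeta),\qquad P(z)=u_h-\bar v .
\]
By Lemma~\ref{lem:unif}, $\bar\zeta$ is supported in a fixed compact subset of
$D_1$.

\step1 We claim that
\begin{equation}\label{eq:P}
\|P(z)\|\le C\varepsilon_h,\qquad
\|P(z)-P(\tilde z)\|\le C\varepsilon_h\|z-\tilde z\| .
\end{equation}
Let $\varphi\in L^2(\Omega)$ with $\|\varphi\|=1$, $\psi=T\varphi$ and
$y=T_h\varphi-I_hM_\tau\psi$. Testing \eqref{eq:KKT} with $T_h\varphi$ gives
$(P(z),\varphi)=(z,T_h\varphi-\psi)+\sum_i\zeta_iy_i$. Since $\chi(x_i)=1$
whenever $\zeta_i>0$, a second use of \eqref{eq:KKT} yields
\begin{equation}\label{eq:Prep}
(P(z),\varphi)=(z,T_h\varphi-T\varphi)+\cA(u_h,I_h(\chi y))-(z,I_h(\chi y)).
\end{equation}
Let $D'\subset\subset D$ be a fixed neighborhood of $\supp\chi$. As
$\|\psi\|_{H^2(D)}\le C$, we have $\|y\|_{D'}\le C\varepsilon_h$ and
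$|\psi-I_hM_\tau\psi|_{h,D'}\le Ch_D$. For
$\xi=I_h(\chi^2y)=I_h(\chi I_h(\chi y))$, consistency gives
\[
\cA(y,\xi)=\cA(\psi-I_hM_\tau\psi,\xi)\le Ch_D\|I_h(\chi y)\|_h .
\]
By Lemma~\ref{lem:cacc}, $\|I_h(\chi y)\|_h\le C\varepsilon_h$. The function $y$
does not depend on $z$. So the right side of \eqref{eq:Prep} is linear in
$(z,u_h)$ and bounded by $C\varepsilon_h(\|z\|+\|u_h\|_h)$. Since $S_h$ is
Lipschitz, \eqref{eq:P} follows.

\step2 Put
\[
\phi(z)=\chi\,M_{R_*}P(z)\in C_c^\infty(D),\qquad
\bar u=\bar v+\phi(z)=T\big(z-\Delta\phi(z)+\bar\zeta\big).
\]
The radius $R_*$ is fixed, so the linear map $P\mapsto\chi M_{R_*}P$ is bounded
from $L^2$ to $C^2$. We claim that
\begin{equation}\label{eq:point}
|\bar u(x)-g(x)-m_0|\le\tfrac12m_0+Ch_D^2G(x),\qquad x\in D_1 .
\end{equation}
Indeed, on $D_1$,
\[
\bar u=M_{R_*}u_h+\bar v-M_{R_*}\bar v
=M_{R_*}u_h+(\Gamma-\Gamma_{R_*})*(z+\bar\zeta).
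\]
We eliminate $M_{R_*}u_h$ by summing \eqref{eq:dyadic} over $j<J$, and obtain
\[
\bar u(x)=M_\tau u_h(x)+\big((\Gamma-\Gamma_\tau)*z\big)(x)
+\sum_i\zeta_i(\Gamma_{R_*}-M_\tau\Gamma_{R_*})(x-x_i)-\sum_{j<J}\cR_j .
\]
By \eqref{eq:b}, the first term differs from $g(x)+m_0$ by at most $C\tau^2G$. The
second is bounded by $C\tau^2G$, since $\Gamma-\Gamma_\tau$ is supported in
$B_\tau(0)$ and has $L^2$ norm $C\tau^{2-d/2}$. The third is bounded by $C\tau^2$,
because $D^2\Gamma_{R_*}$ is bounded and
$\sum_i\zeta_i=\cA(u_h,I_h\chi)-(z,I_h\chi)\le C$. Now \eqref{eq:sum} gives
\eqref{eq:point}.

Since $m_0\ge0$, \eqref{eq:point} and the second part of Lemma~\ref{lem:harnack}
imply
\begin{equation}\label{eq:tol}
\bar u\ge g-Ch_D^2G\ \text{ on }D_1,\qquad
\bar u\le g+Ch_D^2G\ \text{ on }\{\bar\zeta>0\}.
\end{equation}

\step3 We show that $\bar u\ge g$ on $\Omega\setminus D_1$. The function
\[
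H=T(\bar\zeta-\tilde\zeta)=u_h-\tilde u-P(z)-T(z-\tilde z)
\]
is harmonic outside a fixed compact subset of $D_1$ and vanishes on
$\partial\Omega$. The mean value property on $\partial D_1$ and the maximum
principle give $|H|\le C\|H\|_\Omega$ on $\Omega\setminus D_1$. By
Lemma~\ref{lem:unif} and \eqref{eq:P}, the difference
$\bar u-\tilde u=H+T(z-\tilde z)+\phi(z)$ therefore tends to zero uniformly on
$\Omega\setminus D_1$ as $h+\|z-\tilde z\|\to0$. On this set $\tilde u-g\ge c>0$.
So the claim holds if $h$ and $\gamma_0$ are small.

\step4 We majorize $G$ by a function in $H^1(\Omega)$. Let $t_j=R_j^{-2/q}$ if
$q<\infty$ and $t_j=\|D^2b\|_{L^\infty}$ if $q=\infty$, and put
$p_j=(|D^2b|-t_j)^+$. For $q<\infty$ we have
$\|p_j\|^2\le t_j^{2-q}\|D^2b\|_{L^q}^q$, so that $\|p_j\|\le CR_j^{1-2/q}$. For
$q=\infty$ we have $p_j=0$. Moreover,
\[
Q_{R_j}p\le\beta_j:=Q_{R_j}\tilde z+Q_{R_j}(z-\tilde z)+Q_{R_j}p_j+Ct_j .
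\]
Proposition~\ref{prop:H1} and \eqref{eq:Q} give
$\|\beta_j\|_{H^1(\Omega)}\le C(R_j^{-2/q}+R_j^{-1}\|z-\tilde z\|)$. By
\eqref{eq:tol} and Step~3, Lemma~\ref{lem:stab} applies with the control
$z-\Delta\phi(z)$ and with $\beta=Ch_D^2(1+\sum_{j\le J+4}\beta_j)$. The radii grow
geometrically and $J\le C|\log h_D|$. Hence
\begin{equation}\label{eq:ubar}
\|\bar u-S(z-\Delta\phi(z))\|\le C\big(\delta(h_D)^2+h_D\|z-\tilde z\|\big).
\end{equation}

\step5 Put $s_h=-\Delta\phi(\tilde z)$ and $r_h=P(\tilde z)-\phi(\tilde z)$. By
\eqref{eq:P} their norms are at most $C\varepsilon_h$, and
\[
\|s_h+\Delta\phi(z)\|+\|P(z)-\phi(z)-r_h\|\le C\varepsilon_h\|z-\tilde z\| .
\]
On $\Omega$ we have $S_h(z)=\bar u+P(z)-\phi(z)$. So \eqref{eq:shift} follows from
\eqref{eq:ubar} and the Lipschitz continuity of $S$.
\end{proof}

\subsection{Error estimates for the state and control: global and local matching}

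Following \cite{CT,MT}, we select discrete solutions by minimizing $F_h$ over the
ball $\{\|z-\tilde z\|\le\gamma_0\}$. Minimizers exist, because $S_h(z)$ depends
continuously on finitely many moments of $z$, so that $F_h$ is weakly lower
semicontinuous.

\begin{theorem}[Error estimate for the control]\label{thm:main}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let
\eqref{eq:g} and Assumptions~\ref{as:growth} and~\ref{as:mesh} hold. For all
sufficiently small $h$, every minimizer $\tilde z_h$ of $F_h$ over
$\{\|z-\tilde z\|\le\gamma_0\}$ is a local solution of \eqref{Ah} and satisfies
\[
\|\tilde z-\tilde z_h\|_{L^2(\Omega)}\le C\big(\delta(h_D)+\|T-T_h\|\big)
\le\begin{cases}Ch|\log h|^{1/2},&q=\infty,\\ Ch^{1-1/q},&2\le q<\infty.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\|z-\tilde z\|\le\gamma_0$ and $z'=z+s_h$. Insert \eqref{eq:shift} and
$z=z'-s_h$ in $F_h$ and expand the squares. This gives
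\[
F_h(z)=F(z')+(S(z')-u_d,r_h)_{\widehat\Omega}-\nu(z',s_h)
+O\big(\delta(h_D)^2+\varepsilon_h^2+\varepsilon_h\|z-\tilde z\|\big).
\]
Replacing $z'$ by $\tilde z$ in the two inner products costs at most
$C\varepsilon_h(\|z-\tilde z\|+\varepsilon_h)$. The number
$c_h=(\tilde u-u_d,r_h)_{\widehat\Omega}-\nu(\tilde z,s_h)$ does not depend on $z$,
and we have shown that
\begin{equation}\label{eq:F}
|F_h(z)-F(z+s_h)-c_h|
\le C\big(\delta(h_D)^2+\varepsilon_h^2+\varepsilon_h\|z-\tilde z\|\big).
\end{equation}
For small $h$ we have $\|s_h\|\le\gamma_0$. Hence
$F_h(\tilde z_h)\le F_h(\tilde z-s_h)$ and $\|\tilde z_h+s_h-\tilde z\|\le\gamma$.
Apply \eqref{eq:F} at $\tilde z_h$ and at $\tilde z-s_h$. The constant $c_h$
cancels, and Assumption~\ref{as:growth} yields
\[
\kappa\|\tilde z_h+s_h-\tilde z\|^2\le F(\tilde z_h+s_h)-F(\tilde z)
\le C\big(\delta(h_D)^2+\varepsilon_h^2+\varepsilon_h\|\tilde z_h-\tilde z\|\big).
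\]
By Young's inequality, $\|\tilde z_h-\tilde z\|\le C(\delta(h_D)+\varepsilon_h)$.
This is the first bound, since $h_D\le\delta(h_D)$. The second follows from
Lemma~\ref{lem:poisson}. For small $h$ the point $\tilde z_h$ is therefore interior
to the ball, so it is a local solution of \eqref{Ah}.
\end{proof}

\begin{corollary}[Error estimate for the state]\label{cor:state}
In the setting of Theorem~\ref{thm:main}, let $\tilde u_h=S_h(\tilde z_h)$ and
$\Omega_0\subset\subset\Omega$. Then
\[
\|\tilde u-\tilde u_h\|_{L^2(\Omega)}\le C\big(\delta(h_D)+\|T-T_h\|\big),\qquad
|\tilde u-\tilde u_h|_{h,\Omega_0}\le C(\Omega_0)\,\delta(h).
\]
\end{corollary}

\begin{proof}
The first bound follows from Theorems~\ref{thm:shift} and~\ref{thm:main}. For the
second we localize Falk's argument. Let $\theta\in C_c^\infty(\Omega)$ be a cutoff
equal to $1$ near $\overline\Omega_0\cup\overline D$, and put
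$y=\tilde u_h-I_h\tilde u$ and $\xi=I_h(\theta^2y)$. Then
\[
\cA(y,\xi)=(\tilde z_h-\tilde z,\xi)+\cA(\tilde u-I_h\tilde u,\xi)
+\sum_i\zeta_i\xi_i-(\tilde\zeta,y).
\]
Here $\zeta_i\xi_i\le0$, and
$-(\tilde\zeta,y)\le(\tilde\zeta,I_h(\tilde u-g)-(\tilde u-g))\le Ch^2$ because
$\tilde u\in H^2_{\rm loc}(\Omega)$. Hence
$\cA(y,\xi)\le C\delta(h)\|I_h(\theta y)\|_h+Ch^2$. Lemma~\ref{lem:cacc} and the
first bound give $\|I_h(\theta y)\|_h\le C\delta(h)$, and \eqref{eq:std} completes
the proof.
\end{proof}

\begin{remark}
The translation in Theorem~\ref{thm:shift} is needed because the discretization
need not be of second order in $L^2$. For $\Omega=(0,1)^2$ and quasi-uniform meshes
of $\Omega_h=(h,1-h)^2$, we have $\|T\|=1/(2\pi^2)$ and
$\|T_h\|=(1-2h)^2/(2\pi^2)+O(h^2)$. So $\|T-T_h\|\ge ch$, and its square root is
only of order $h^{1/2}$.
\end{remark}

Finally we show that the power of $h$ is optimal for $q=\infty$. Quadratic growth
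in the example is checked by an expansion of the objective as in \cite{KW,CW}.

\begin{proposition}\label{prop:sharp}
Let $\Omega$, $\widehat\Omega$, $\nu$ and $0<\epsilon<1$ be given. There are
$g\in W^{2,\infty}(\R^d)$ with $g<0$ on $\partial\Omega$ and
$u_d\in L^2(\widehat\Omega)$ with the following properties. Problem \eqref{A} has
a unique global solution $\tilde z$, and Assumption~\ref{as:growth} holds. On every
quasi-uniform family satisfying Assumption~\ref{as:mesh}, all local solutions of
\eqref{Ah} satisfy $\|\tilde z-\tilde z_h\|\ge ch^{1+\epsilon}$ for small $h$.
\end{proposition}

\begin{proof}
We may assume $0\in\widehat\Omega$. Let $\rho$ be the distance to the origin if
$d=2$, and to a line through the origin if $d=3$. Take cutoffs
$\theta\in C_c^\infty(\widehat\Omega)$ and $\theta_1\in C_c^\infty(\Omega)$ with
$\theta=1$ near $0$ and $\theta_1=1$ on $\supp\theta$. The function
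$\tilde z=-\theta\rho^\epsilon\le0$ is H\"older continuous and lies in
$H^1_0(\Omega)$. It satisfies $-\Delta\tilde z=\mu+f_0$, where
$0\le\mu=\epsilon^2\theta\rho^{\epsilon-2}\in L^1$ and $f_0\in L^2$ is supported
in $\widehat\Omega$. Let $\tilde u=T\tilde z\in C^2(\Omega)$ and
$\Lambda_1>\sup|\tilde u|$, and put
\[
g=\theta_1(\tilde u+\Lambda_1)-\Lambda_1\le\tilde u,\qquad u_d=\tilde u+\nu f_0 .
\]
Then $S(\tilde z)=\tilde u$, and $\tilde u=g$ on $\supp\mu$. For any control $z$,
with $u=S(z)=T(z+\zeta)$,
\[
F(z)-F(\tilde z)=\tfrac12\|u-\tilde u\|_{\widehat\Omega}^2
+\tfrac\nu2\|z-\tilde z\|^2+\nu\int\mu\,(u-g)-\nu(\tilde z,\zeta)
\ge\tfrac\nu2\|z-\tilde z\|^2 .
\]
At least $ch^{2-d}$ elements $K$ meet $\{\rho=0\}$ and lie in $\{\theta=1\}$. For
each of them choose a smooth $\varphi\ge0$, supported in the interior of $K$, with
$\int\varphi\ge ch^d$ and $\|\Delta\varphi\|\le Ch^{d/2-2}$. Since $\tilde z_h$ is
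affine on $K$,
\[
ch^{\epsilon-2+d}\le\int\mu\varphi=(\tilde z-\tilde z_h,-\Delta\varphi)
\le Ch^{d/2-2}\|\tilde z-\tilde z_h\|_K .
\]
Squaring and summing over these elements proves the lower bound.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under quadratic growth, for a $W^{2,\infty}$ obstacle that is negative on the
boundary and for meshes satisfying Assumption~\ref{as:mesh}, the SIPG controls
converge with order $h|\log h|^{1/2}$ on every bounded Lipschitz domain. The power
of $h$ is optimal; we have not shown that the logarithm is necessary. The error
produced by the boundary is smooth near the contact set, so a change of the control
absorbs it. This step uses that the control is distributed and unconstrained.
Control constraints, contact at the boundary, and arbitrary shape-regular meshes
in three dimensions are not covered by our argument.

\appendix
\section{Proof of Lemma \ref{lem:poisson}}\label{app}

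\begin{proof}
Since $\Omega$ is Lipschitz, there are finitely many $\theta_j\in C_c^\infty(\R^d)$
with $\sum_j\theta_j=1$ on $\overline\Omega$, and vectors $y_j$, such that for all
small $t>0$ and $x\in\supp\theta_j$,
\begin{equation}\label{eq:cone}
B_{2t}(x+ty_j)\subset\Omega\ \text{ if }x\in\overline\Omega,\qquad
B_{2t}(x-ty_j)\cap\Omega=\emptyset\ \text{ if }x\in\partial\Omega .
\end{equation}
Let $v=Tf$, $v_j=\theta_jv$ and $f_j=-(\Delta v_j)|_\Omega$. Then $\sum_jf_j=f$ and
$\|f_j\|+\|\nabla v_j\|\le C\|f\|$. For $y\in B_t(ty_j)$ the translate
$v_j^y=v_j(\cdot-y)$ belongs to $H^1_0(\Omega)$ and has the same Dirichlet energy
as $v_j$. Therefore
\[
\|\nabla(v_j-v_j^y)\|^2=2a(v_j,v_j-v_j^y)=2(f_j,v_j-v_j^y)\le Ct\|f\|^2 .
\]
By translation invariance the same bound holds with $-y$ in place of $y$.

Take $t=(c_0+2)h$, and with the mollifier $M_t$ of Section~\ref{sec:error} put
$v^\pm=\sum_j(M_tv_j)(\cdot\mp ty_j)$. Averaging the last estimate, and using
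$\int\nabla\varrho_t=0$, gives
\begin{equation}\label{eq:vpm}
\|\nabla(v-v^\pm)\|+h\|D^2v^\pm\|\le Ch^{1/2}\|f\| .
\end{equation}
By \eqref{eq:cone}, the support of $v^+$ has distance at least $t$ from
$\R^d\setminus\Omega$. Hence $v_h=I_hv^+$ lies in
$\cV_h\cap H^1_0(\Omega_h\cap\Omega)$, and
$\|\nabla(v-v_h)\|\le Ch^{1/2}\|f\|$.

The distribution $\Delta v_j+f_j$ on $\R^d$ is supported in
$\partial\Omega\cap\supp\theta_j$. So, again by \eqref{eq:cone},
\[
-\Delta v^-=f^-:=\sum_j(M_tf_j)(\cdot+ty_j)
\]
in the $t$-neighborhood of $\Omega$, which contains $\overline\Omega_h$. For
$\varphi\in\cV_h$, elementwise integration by parts now gives
\[
\cA(T_hf-v_h,\varphi)=(f-f^-,\varphi)+(\nabla(v^--v_h),\nabla\varphi)
-\sum_e\int_e\mean{\nabla(v^--v_h)}\cdot\jump\varphi .
\]
By \eqref{eq:avg}, $\|\varphi-\varphi(\cdot-y)\|\le Ch\|\varphi\|_h$ for
$|y|\le Ch$. So the first term is bounded by $Ch\|f\|\|\varphi\|_h$. By the trace
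inequality and \eqref{eq:vpm}, the other two are bounded by
$Ch^{1/2}\|f\|\|\varphi\|_h$. Coercivity yields
$\|T_hf-v_h\|_h\le Ch^{1/2}\|f\|$.

Finally, $\cA(v_h,v_h)=\|\nabla v_h\|^2$, and expanding the squares shows that
\[
(f,T_hf-Tf)=\cA(T_hf-v_h,T_hf-v_h)-\|\nabla(Tf-v_h)\|^2 .
\]
Thus $|(f,(T-T_h)f)|\le Ch\|f\|^2$. As $T-T_h$ is self-adjoint on $L^2(\Omega)$,
this proves $\|T-T_h\|\le Ch$.
\end{proof}

\end{document}
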